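# Sharing of Substitutable Goods: Optimal Indicator Matrices and Random Spanning Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

When many types of substitutable goods are allocated among agents with concave valuations, the optimal indicator matrix splits the market into components held together by shared types. We ask who shares with whom, and how many components there are. Consider a fixed set of agents and any generic sequence of increasingly fine markets with bounded coefficients and a smooth limit. If the agents' valuation weights have a density and every agent is served in the limit, the sharing graph converges in law to a weighted random spanning forest. Its parameters are the rates of substitution between agents and their risk tolerances, and the goods need not be random. The same law holds at fixed weights when types are sampled from a density. For any number of agents, and weights with finite Fisher information, we bound the error in the predicted number of components, and in the predicted law of their roots, by the error in prices alone. Under boundedness conditions on a market with N agents and M sampled types, the predicted count is accurate to o(N) as N and M/N grow.

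Keywords: substitutable goods, resource allocation, spanning forests, display advertising

## 1 Introduction

A platform for display advertising divides a very large number of audience categories among its advertisers. Rui, Liu, and Whinston (2016) model this task as nonlinear allocation with substitution (NAS), in which each agent applies a concave function to a weighted sum of the goods she receives. Their solution is organized around the *indicator matrix*, which records who receives which types. They show that some optimal indicator matrix is regular, meaning that its graph has no cycles. Each connected component then becomes a single-good problem.

This leaves open what the optimal indicator matrix looks like. Regularity permits anywhere from 0 to N − 1 shared types among N agents. As types become finer, one might expect sharing to disappear, because whole types approximate any desired bundle. One might equally expect the market to become connected, because near-ties between agents become abundant. In general neither happens. The structure remains random, and its law can be written down.

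We make three contributions.

First, we identify the law (Theorem 1). Fix the agents and let generic markets approach a smooth limit in which everyone is served. The fraction of valuation weights at which the sharing graph equals a given forest F is, locally and in the limit, proportional to

$$\prod_{\{i,j\}\in F}(\text{substitution rate between } i \text{ and } j)\ \times\prod_{\text{components } C}(\text{total risk tolerance of } C).$$

This is the measure behind Kirchhoff's matrix-tree theorem. The theorem assumes no independence or randomness of the goods.

Second, when types are sampled independently from a density, the law holds at fixed weights, and the forest is asymptotically independent of the fluctuations of prices (Theorem 2). For example, take logarithmic valuations, equal weights, and independent coefficients uniform on [0,1]. The probability that no type is split tends to $(N+1)^{-(N-1)}$, the reciprocal of Cayley's number.

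Third, we treat finite markets with any number of agents (Theorem 3). Suppose the weights have finite Fisher information and a smooth model predicts prices well on average. Then it also predicts the number of components and the joint law of suitably chosen roots, with explicit error bounds. For sampled markets satisfying boundedness conditions, the count is predicted to within o(N) once N and M/N are large. An example shows that order N types are necessary.

Section 2 discusses earlier work and Section 3 states the model. Sections 4 and 5 present the results, Section 6 interprets them, and Section 7 concludes. All proofs are in the appendix.

## 2 Research Background

The number of shared goods is a familiar concern in fair division. Sandomirskiy and Segal-Halevi (2020) discuss the tight worst-case bound N − 1 and minimize sharing over fair and efficient allocations. Dickerson et al. (2014) show that envy-free allocations without sharing are likely to exist when there are many random goods. These results concern the existence of some acceptable allocation. They do not describe the maximizer of a given strictly concave objective.

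For logarithmic valuations, NAS is the program of Eisenberg and Gale (1959) for linear Fisher markets. Liao, Gao, and Kroer (2022) prove consistency and central limit theorems for its utilities and multipliers under sampling. The asymptotic normality of prices in our Theorem 2 is a result of their kind. The indicator matrix depends on individual types, a scale that such limit theorems do not resolve.

The closest precedent we know for Theorem 2 is Knight (2008), who derives a determinant-weighted limit law for the observations that a regression quantile fits exactly. There the dimension is fixed, the observations are random, and the number of exact fits is prescribed. Caracciolo, Sicuro, and Sportiello (2026) construct spanning trees from families of optimal assignments and conjecture a uniform spanning tree limit in a Euclidean model. That is a different regime, and we do not settle their conjectures.

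The forest measure itself is classical; see Burton and Pemantle (1993), Wilson (1996), and Avena and Gaudillière (2013). Theorem 3 borrows two further ideas. Counting the pieces of a solution by a divergence goes back to Stein (1981) and Meyer and Woodroofe (2000), with a second-order version in Bellec and Zhang (2021). Integrating Jacobian minors by parts is standard in nonlinear elasticity (Ball, 1977). To our knowledge, the law of the optimal indicator matrix has not been derived before.

## 3 Problem Formulation

There are N ≥ 2 agents and M types. Type m has supply $\omega_m>0$ and a nonzero coefficient vector $\alpha^m\in\mathbb R_+^N$. The problem is

$$(NAS)\qquad \max_{x\ge0}\ \sum_i v_iQ_i(u_i)\quad\text{s.t.}\quad u_i=\sum_m\alpha_i^m x_{im},\qquad \sum_i x_{im}\le\omega_m .$$

Each $Q_i$ is twice continuously differentiable on $(0,\infty)$, with $Q_i'>0$ and $Q_i''<0$. Values at zero are defined as limits. We write the weights as $v_i=e^{\xi_i}$ and put $h_i=-\log Q_i'$, so that $h_i'$ is absolute risk aversion. Agent i is *served* if $u_i>0$.

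We identify the market with the measure $\nu=\sum_m\omega_m\delta_{\alpha^m}$. The problem makes equal sense for any finite measure on $\mathbb R_+^N$ with bounded support and no mass at the origin. An agent with $Q_i'(0)=\infty$ is assumed to value some of the supply, and is then served at the optimum.

Given $y\in\mathbb R^N$, let $\beta_i=e^{y_i}$ and call $\beta_i\alpha_i$ the *bid* of agent i for type α. The highest bid is the type's price. A pair (y,u) is *compatible* if u results from giving all supply to highest bidders at y. Equivalently, u maximizes $\beta\cdot u$ over the compact convex set of feasible utility vectors. By strict concavity and the first-order conditions, each ξ has exactly one compatible pair with

$$\xi=y+h(u), \tag{1}$$

where h acts coordinatewise. The optimal allocations are those that give all supply to highest bidders at this y and generate this u. We write $y(\xi)$ for the solution.

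The *risk tolerance* of a served agent, measured in money, is

$$r_i=\beta_i/h_i'(u_i).$$

For an unserved agent we set $r_i=1$. We write $r(C)=\sum_{i\in C}r_i$.

| Symbol | Meaning |
|---|---|
| ξ, y | logarithms of weights and of marginal valuations |
| ν, μ | a finite market and a smooth market |
| $\bar y(\xi)$ | solution of (1) in the smooth market |
| $c_{ij}$, L | substitution rates and their Laplacian |
| $r_i$, R | risk tolerances and their diagonal matrix |
| $\mathcal F$, J | sharing graph and number of components |

Table 1: Summary of Notations

## 4 Theory

### 4.1 Sharing Graph and Substitution Network

Two agents are *linked* in an allocation if they own a common type. This relation generates the *components* of the allocation, and J denotes their number. An unserved agent is a component by herself. When everyone is served, J is the number of connected components of the indicator matrix in Rui et al. (2016).

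A finite market is *generic* if it has no profit-neutral trading cycle. That is, there are no distinct agents $i_1,\dots,i_k$ and distinct types $m_1,\dots,m_k$, with $k\ge2$ and $m_0=m_k$, such that

$$\prod_l\alpha_{i_l}^{m_l}=\prod_l\alpha_{i_l}^{m_{l-1}}>0 .$$

In a generic market the bipartite graph of highest bids is a forest at every y. Utilities and supplies determine the flows on a forest, so the optimal allocation is unique.

**Definition 1. (Sharing Graph)** *Suppose no type has more than two owners in the optimal allocation of a generic market. The sharing graph $\mathcal F$ is the forest on the agents with one edge for each shared type. For $e\in\mathcal F$, the share $t_e\in(0,1)$ is the fraction of that type held by its lower-indexed owner. If some type has three or more owners, we set $\mathcal F=\dagger$.*

**Definition 2. (Smooth Market)** *A market μ is smooth if, at every y, μ-almost every type has a unique highest bidder, and the functions*

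$$\bar u_i(y)=\int\alpha_i\,\mathbf 1\{i\text{ is the highest bidder for }\alpha\text{ at }y\}\,d\mu(\alpha)$$

*are continuously differentiable. Its substitution rates are $c_{ij}(y)=-\beta_i\,\partial\bar u_i/\partial y_j\ge0$ for $i\ne j$.*

Thus $c_{ij}$ is the value of the goods that pass from i to j per unit increase in $y_j$. Because $\bar u$ is the gradient in β of $\int\max_i\beta_i\alpha_i\,d\mu$, we have $c_{ij}=c_{ji}$. Let L have off-diagonal entries $-c_{ij}$ and zero row sums. Adding a constant to all $y_i$ leaves $\bar u$ unchanged, so

$$D\bar u=\operatorname{diag}(\beta)^{-1}L. \tag{2}$$

Given ξ, we evaluate $c_{ij}$, L, and $R=\operatorname{diag}(r_i)$ at the optimum $\bar y(\xi)$ of the smooth market. Let Ξ be the open set of ξ at which that market serves everyone.

**Definition 3. (Forest Law)** *For a forest F on the agents, with isolated agents counted as components, let*

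$$K_\xi(F)=\frac{\prod_{e\in F}c_e\ \prod_{C\text{ component of }F}r(C)}{\det(L+R)} . \tag{3}$$

These numbers sum to one. To see this, add a ground vertex, join it to each agent i with weight $r_i$, and apply the matrix-tree theorem. Hence $K_\xi$ is the law of a weighted random spanning tree after the ground vertex is deleted.

### 4.2 The Law of the Sharing Graph

**Theorem 1. (Forest Law)** *Fix N and the functions $Q_i$. Let $\nu_M$ be generic finite markets whose coefficient vectors lie in a common bounded set. Suppose that $\max_m\omega_m\to0$ and that $\nu_M$ converges weakly to a smooth market μ. Draw ξ from any fixed density on Ξ.*

*Then $(\xi,\mathcal F,t)$ converges in distribution. In the limit, the law of $\mathcal F$ given ξ is $K_\xi$. Given $(\xi,\mathcal F)$, the shares are independent and uniform on (0,1). In particular, $\Pr(\mathcal F=\dagger)\to0$.*

The intuition is clearest with two agents. As $\xi_1-\xi_2$ rises, the optimum alternates between two motions. Either relative bids move while the allocation stays fixed, or a tied type changes hands while relative bids stay fixed. While $y_1-y_2$ rises by ε, goods worth about $c_{12}\varepsilon$ change hands. By (1), these transfers absorb a further rise of $\lambda\varepsilon$ in $\xi_1-\xi_2$, where $\lambda=c_{12}(1/r_1+1/r_2)$. A type is therefore shared for a fraction $\lambda/(1+\lambda)$ of the weights, however the types are spaced. With more agents, lengths become volumes and the ratio becomes (3).

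Standard properties of (3) now describe the optimum.

**Proposition 1.** *Let $\lambda_1,\dots,\lambda_N\ge0$ be the eigenvalues of $R^{-1}L$, and let $\mathbf e_i$ be the ith unit vector. Under $K_\xi$:*

*(a) the number of shared types is distributed as a sum of independent Bernoulli variables with means $\lambda_l/(1+\lambda_l)$;*

*(b) no type is shared with probability $\det R/\det(L+R)>0$;*

*(c) agents i and j share a type with probability $c_{ij}(\mathbf e_i-\mathbf e_j)^T(L+R)^{-1}(\mathbf e_i-\mathbf e_j)$.*

### 4.3 Fixed Weights and Sampled Types

Theorem 1 averages over weights, so it says nothing about a particular choice such as equal weights. Sampling the types removes the need for this average.

A *sampled market* has M independent types drawn from a probability measure μ, each with supply 1/M. Let $X(\alpha,y)=\alpha_i\mathbf e_i$, where i is the highest bidder for α at y.

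**Theorem 2. (Fixed Weights)** *Fix N, a smooth probability measure μ, and $\xi\in\Xi$. Suppose that, conditionally on which coefficients are positive, the positive coefficients have a joint density. In the sampled market, put $w=\sqrt M\,(y(\xi)-\bar y(\xi))$.*

*Then $(\mathcal F,t,w)$ converges in total variation. In the limit, $\mathcal F$ has law $K_\xi$ and the shares are conditionally independent and uniform. The vector w is independent of $(\mathcal F,t)$ and is centered Gaussian with covariance $H^{-1}\Sigma H^{-T}$, where $H=\operatorname{diag}(e^{\bar y})^{-1}(L+R)$ and $\Sigma=\operatorname{Cov}X(\alpha,\bar y)$.*

The event that some agent values no sampled type has vanishing probability, and any convention may be used on it.

**Example 1.** Take identical agents with equal weights, and independent coefficients uniform on [0,1]. Then

$$\bar u_i(y)=\int_0^1a\prod_{l\ne i}\min\{1,a\beta_i/\beta_l\}\,da,$$

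which is continuously differentiable. At the symmetric optimum, $\bar u_i=1/(N+1)$ and $c_{ij}=\beta_i/(N+1)$. Hence $c_{ij}/r_i=\rho$, where $\rho=\bar u_ih_i'(\bar u_i)$ is relative risk aversion. The number of shared types converges to

$$\text{Binomial}\Big(N-1,\ \frac{N\rho}{1+N\rho}\Big).$$

For logarithmic valuations, the optimum is the competitive equilibrium from equal incomes, and ρ = 1. The limiting sharing graph is then a uniform spanning tree of the complete graph on N + 1 vertices, with one vertex deleted. No type is split with limiting probability $(N+1)^{-(N-1)}$, which is 1/3 for two agents. The indicator matrix is connected with limiting probability $(N/(N+1))^{N-1}$, which approaches 1/e for large N.

## 5 Markets with Many Agents

The preceding theorems hold N fixed. We now give bounds for a single finite market. They need no genericity and allow types with many owners.

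### 5.1 Components and Price Responses

In each component C of an optimal allocation, independently choose a *root*, selecting agent j with probability $r_j/r(C)$. Here the risk tolerances are those of the finite market. Let $P_{ij}$ be the probability that j is the root of i's component, given the allocation. For a set A of agents,

$$\operatorname{tr}P=J,\qquad \det P_{A,A}=\Pr(\text{all agents in }A\text{ are roots}\mid\text{allocation}). \tag{4}$$

Indeed, $P_{A,A}$ is diagonal when the agents of A lie in different components, and has two equal rows otherwise.

For the smooth market, define

$$G=(L+R)^{-1}R .$$

Under the forest law, the same rule for choosing roots makes all agents of A roots with probability $\det G_{A,A}$ (Avena and Gaudillière, 2013, Theorem 3.4). In particular, the expected number of components is tr G. The two matrices have the same economic meaning.

**Proposition 2. (Price Responses)** *The maps y and $\bar y$ are 1-Lipschitz in the maximum norm. For almost every ξ, we have $D\bar y=G$, and $Dy=P$ for every optimal allocation. The rows of both matrices are probability vectors.*

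### 5.2 From Prices to Structure

Functions that are close need not have close derivatives. However, the minors of their derivatives are close on average, and (4) expresses structure through minors. Measure the price error on a nonempty set A of agents by

$$\delta_A^2=\frac1{|A|}\sum_{i\in A}\mathbb E\min\{(y_i(\xi)-\bar y_i(\xi))^2,1\},$$

and write δ when A contains all agents.

**Theorem 3. (Finite Markets)** *Let μ be any smooth market and ν any finite market, possibly random. Let ξ be independent of ν, with a continuously differentiable density φ such that $\mathbb E(\partial_j\log\varphi)^2\le V^2$ for every j.*

*(a) For any two sets A, A′ of k agents,*

$$\big|\mathbb E\det P_{A,A'}-\mathbb E\det G_{A,A'}\big|\le k^2V\delta_A+2k\delta_A^2 .$$

*In particular, this bounds the difference between $\Pr(\text{all agents in }A\text{ are roots})$ and $\mathbb E\det G_{A,A}$.*

*(b) The number of components satisfies*

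$$\mathbb E\Big(\frac{J-\operatorname{tr}G}{N}\Big)^2\le\frac2N+4V\delta+2\delta^2 .$$

For independent normal log-weights with standard deviation σ, one can take V = 1/σ.

The price error can be bounded without solving the finite problem. Give every type of ν to a highest bidder at $\bar y(\xi)$, and call the resulting utility vector S. If h(S) is finite, (1) shows that $\bar y(\xi)$ solves the finite market at the log-weights $\bar y+h(S)$. Proposition 2 therefore gives

$$\|y(\xi)-\bar y(\xi)\|_\infty\le\|h(S)-h(\bar u(\bar y))\|_\infty .$$

For sampled markets, an average bound avoids the maximum over agents.

**Proposition 3. (Types per Agent)** *Let all $Q_i$ equal one function Q, with $uQ'(u)$ bounded near zero. Let ν be sampled from a smooth probability measure μ whose coefficients are at most κN, and are positive if $Q'(0)=\infty$. Let ξ be independent of ν. Suppose that, almost surely, $\|\xi\|_\infty\le B$ and every $\bar u_i(\bar y(\xi))$ lies in $[a,b]\subset(0,\infty)$. Then*

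$$\delta^2\le C\,N/M,$$

*where C depends only on Q, κ, B, a, and b.*

The condition on Q covers exponential and logarithmic valuations. The scale κN keeps utilities of order one when N agents divide one unit of supply. If Q, κ, B, a, b, and V stay fixed, Theorem 3 gives

$$\frac{J-\operatorname{tr}G}{N}\to0\ \text{ in mean square whenever }N\to\infty\text{ and }M/N\to\infty .$$

**Example 2.** Let $Z_1,\dots,Z_N$ be independent with $\Pr(Z_i\le z)=\exp(-z^{-\theta})$ and θ > 1, as in Eaton and Kortum (2002). To obtain bounded coefficients, reweight this law in proportion to $\|Z\|_\infty$ and let μ be the law of $NZ/\|Z\|_\infty$. Then

$$\int\max_i\beta_i\alpha_i\,d\mu=N\Big(\frac1N\sum_i\beta_i^\theta\Big)^{1/\theta}.$$

With logarithmic valuations, $r_i=v_i$, and differentiation gives $c_{ij}=(\theta-1)v_iv_j/\sum_lv_l$. Thus $R^{-1}L$ has eigenvalue θ − 1 with multiplicity N − 1, and

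$$\operatorname{tr}G=1+(N-1)/\theta$$

at all weights. Since $\bar y(0)=0$, Proposition 2 and (1) place the smooth utilities in $[e^{-2B},e^{2B}]$.

Therefore $J/N\to1/\theta$ in mean square as N and M/N grow, for any weight densities with B and V fixed. Every agent is served, so $J\le M$. The conclusion consequently fails when $\limsup M/N<1/\theta$.

## 6 Implications for Online Display Advertising

### 6.1 Implications for Decomposition

The components tell a platform which campaigns must be priced together. Under the assumptions above, refining the audience categories does not keep changing the distribution of their number. Its mean settles at tr G, averaged over the weights, which depends only on aggregate substitution rates and risk tolerances. Holding prices and utilities fixed, greater risk aversion lowers R and weakly raises every eigenvalue of $R^{-1}L$. By Proposition 1, it produces stochastically more sharing and fewer components in the limit.

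### 6.2 Implications for Prices

At almost every weight vector, an infinitesimal change in one campaign's weight moves prices only within its own component. In the smooth market, the same change spreads through the substitution network. Theorem 3(a) with k = 1 reconciles these descriptions. On average, the smooth response of $y_i$ to $\xi_j$ is approximately the probability that j is the root of i's component.

## 7 Conclusion

In generic fine markets with a smooth limit that serves everyone, the optimal indicator matrix follows the law of a weighted spanning forest. Randomness in either the weights or the types is enough. The predictions for component counts and roots persist as the number of agents grows, under the conditions of Section 5.

The results have limitations. We obtain the law of the entire sharing graph only for fixed N, and without a rate. For growing N, we require random weights and do not determine the distribution of component sizes. Markets with a bounded number of types per agent also remain to be described.

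# Appendix

## A Technical Results and Proofs

### A.1 Price Responses

**Lemma 1.** *In any market, $\max_i(y_i(\xi)-y_i(\xi'))\le\max_i(\xi_i-\xi_i')$.*

*Proof.* Let (y,u) and (y′,u′) be the two solutions, and let A be the set of agents maximizing $y_i-y_i'$. Consider a type for which some member of A is a highest bidder at y′. Each of its highest bidders at y belongs to A and is also a highest bidder at y′. Hence $\sum_{i\in A}\beta_i'u_i\ge\sum_{i\in A}\beta_i'u_i'$. Some $i\in A$ therefore has $u_i\ge u_i'$, and (1) gives $y_i-y_i'\le\xi_i-\xi_i'$. ■

**Proof of Proposition 2**

*Proof.* By Lemma 1, each solution map is monotone, commutes with adding a common constant, and is 1-Lipschitz. It is therefore differentiable almost everywhere, and the rows of its derivative are probability vectors.

Consider a point where $\bar y$ is differentiable. For a served agent i, differentiating (1) and using (2) gives row i of

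$$(R+L)D\bar y=R .$$

For an unserved agent, $\bar u_i$ is at its minimum, so row i of L vanishes. Also $\bar y_i-\xi_i=-h_i(\bar u_i)$ is at its maximum, so $\nabla\bar y_i=\mathbf e_i$. Row i holds in this case too, and $D\bar y=G$.

In the finite market, fix an indicator matrix **I**, and consider the set of ξ at which it is the support of an optimal allocation. On this set, an agent who forms a component alone has constant utility, so $y_i-\xi_i$ is constant.

In a larger component C, the shared types fix all ratios of the $\beta_i$. Thus $\beta_i=b_ie^s$ for $i\in C$, with constants $b_i>0$. The value of the component's supply at the prices determined by b is a constant $\tilde\omega$, and

$$\sum_{i\in C}b_i\,h_i^{-1}(\xi_i-\log b_i-s)=\tilde\omega .$$

This is the standardization of Rui et al. (2016). The left side has a strictly negative derivative in s. Its unique solution is therefore continuously differentiable on an open set of ξ, with $\partial s/\partial\xi_j=r_j/r(C)$ for $j\in C$.

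Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. There are finitely many indicator matrices, so $Dy=P$ almost everywhere. ■

### A.2 The Volume of a Sharing Pattern

Fix a forest F with k edges, and designate one *base* agent in each component. Let $\mathbf a=(\alpha^e)_{e\in F}$ be coefficient vectors, with $\alpha^e$ positive at both ends of e. For $z\in\mathbb R^{N-k}$, let $Y(\mathbf a,z)$ be the unique y that equals z on the base agents and makes the two ends of each e bid equally for $\alpha^e$.

Let $p_e(\alpha,y)$ be the price of α if its highest bidders are exactly the ends of e, and zero otherwise. Integrands containing $\prod_ep_e$ are taken to be zero if some $\alpha^e$ vanishes at an end of e. For u > 0, put

$$W_F(y,u)=\frac{\prod_Cr(C)}{\prod_ir_i}.$$

**Lemma 2.** *In a generic finite market, let $\psi(y,u,t)\ge0$ be measurable and vanish unless u > 0. Then*

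$$\int\mathbf 1\{\mathcal F=F\}\,\psi\,d\xi\ \ge\ \sum_{(m_e)}\ \prod_e\omega_{m_e}\iint\prod_ep_e(\alpha^{m_e},y)\;W_F(y,u)\,\psi(y,u,t)\,dt\,dz . \tag{5}$$

*On the left, ψ is evaluated at the optimum. On the right, the sum is over assignments of distinct types to edges, and $y=Y((\alpha^{m_e})_e,z)$. The vector u results from splitting each type $m_e$ according to $t_e\in(0,1)$ and giving every other type to its highest bidder.*

*Proof.* Fix $(m_e)$. A positive tied bid for another type, between agents of the same component, would contradict genericity. A tie between different components confines z to a hyperplane. We may therefore restrict to the open set of (z,t) on which all $p_e$ are positive, every other type has a unique highest bidder, and u > 0. On this set, u is locally independent of z.

Map (z,t) to $\xi=y+h(u)$. By (1), the allocation described is optimal at ξ. Since the optimum is unique, this map is injective, and different assignments $(m_e)$ have disjoint images.

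Multiply row i of its Jacobian by $r_i$. The result has one block for each component C. The column for the base coordinate is $(r_i)_{i\in C}$. The column for an edge $e=\{i,j\}$ is $\pm\omega_{m_e}p_e(\mathbf e_i-\mathbf e_j)$.

Adding the other rows of the block to the base row turns that row into $(r(C),0,\dots,0)$. The incidence matrix of a tree with one row removed has determinant ±1. The absolute Jacobian determinant is therefore $W_F\prod_e\omega_{m_e}p_e$. The change-of-variables formula gives (5). ■

For measurable f ≥ 0, define

$$\Gamma_f(\mathbf a)=\int f(Y(\mathbf a,z))\prod_ep_e(\alpha^e,Y(\mathbf a,z))\,dz .$$

**Lemma 3.** *If μ is smooth, then*

$$\int\Gamma_f\,d\mu^{\otimes k}=\int f(y)\prod_{e\in F}c_e(y)\,dy. \tag{6}$$

*If f is continuous with compact support, then $\Gamma_f$ is lower semicontinuous and bounded on bounded sets.*

*Proof.* We use induction on k, the case k = 0 being trivial. Choose a leaf j that is not a base agent, with edge $e=\{i,j\}$. Fix z and the vectors of the other edges. This fixes every coordinate of y except

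$$y_j=y_i+\log(\alpha_i^e/\alpha_j^e).$$

Consider the image, under this formula, of the measure

$$\beta_i\alpha_i\,\mathbf 1\{\alpha_j>0,\ \beta_i\alpha_i>\beta_l\alpha_l\text{ for all }l\notin e\}\,d\mu(\alpha).$$

Its mass above $y_j$ differs from $\beta_i\bar u_i(y)$ by a quantity independent of $y_j$. It therefore has density $c_{ij}(y)$.

The other factors of the integrand depend on $\alpha^e$ only through $y_j$. Integration against $p_e\,d\mu(\alpha^e)$ thus becomes integration against $c_e(y)\,dy_j$. Now apply the induction hypothesis to $F-e$ and the function $fc_e$, with j as an additional base agent.

For the last assertion, the integrand is bounded and z ranges over a bounded set. Where the required coefficients are positive, Y is continuous and each $p_e$ is a continuous bid times the indicator of strict inequalities. Fatou's lemma gives lower semicontinuity there. Elsewhere $\Gamma_f=0$, and lower semicontinuity is automatic. ■

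### A.3 The Forest Law

**Proof of Theorem 1**

*Proof.* 1) Suppose $(y_M,u_M)$ is compatible in $\nu_M$ and $y_M\to y$. We claim that $u_M\to\bar u(y)$.

Fix η > 0. For large M, agent i receives all types for which her bid at y exceeds every other bid by a factor greater than $e^\eta$. She receives only types for which her bid at y is at least $e^{-\eta}$ times the highest. Apply the portmanteau theorem to these open and closed sets, and let η decrease to zero. Ties have μ-measure zero, so the claim follows. Consequently, compatible utilities approach $\bar u(y)$ uniformly for y in compact sets.

2) By (1) and (2), the map $\Phi(y)=y+h(\bar u(y))$ is a diffeomorphism from $\{y:\bar u(y)>0\}$ onto Ξ, with

$$\det D\Phi=\det(L+R)/\det R. \tag{7}$$

Fix F and a continuous function $\chi\ge0$ with compact support in $\Xi\times(0,1)^F$. Set

$$f(y)=W_F(y,\bar u(y))\int\chi(\Phi(y),t)\,dt .$$

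Extended by zero, this function is continuous with compact support.

Apply Lemma 2 with $\psi=\chi(y+h(u),t)$ for u > 0. Fix η > 0. By step 1, for large M the integral of $W_F\psi$ over t is at least $(f(y)-\eta)_+$, uniformly over the terms of (5). Tuples with a repeated type have total product weight $O(\max_m\omega_m)$. Hence

$$\int\mathbf 1\{\mathcal F=F\}\chi(\xi,t)\,d\xi\ \ge\ \int\Gamma_{(f-\eta)_+}\,d\nu_M^{\otimes k}-o(1).$$

Use lower semicontinuity, weak convergence, and (6), and then let η decrease to zero. We obtain

$$\liminf_M\int\mathbf 1\{\mathcal F=F\}\chi(\xi,t)\,d\xi\ \ge\ \int f\prod_ec_e\,dy=\iint K_\xi(F)\chi(\xi,t)\,dt\,d\xi, \tag{8}$$

where the equality follows from (7).

3) Suppose the density φ of ξ is continuous with compact support in Ξ. Replace χ by φχ in (8). The proposed limit then bounds from below the limiting expectation of every nonnegative continuous test function with compact support. This limit has total mass one, since $\sum_FK_\xi(F)=1$. Weak convergence follows, and no mass remains for †.

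A general density can be approximated in $L^1$ by such densities. The resulting change in the law of $(\xi,\mathcal F,t)$ is bounded in total variation by the $L^1$ error, uniformly in M. ■

**Proof of Proposition 1**

*Proof.* By (3),

$$\mathbb E\,s^{|\mathcal F|}=\frac{\det(sL+R)}{\det(L+R)}=\prod_l\frac{1+s\lambda_l}{1+\lambda_l}.$$

This proves (a) and (b). The probability of edge e is $c_e\,\partial\log\det(L+R)/\partial c_e$, which proves (c). ■

### A.4 Sampled Types

In this subsection the fixed log-weight vector is $\xi^0$, and $\bar y=\bar y(\xi^0)$. For fixed k, let

$$U(y)=\frac1M\sum_{m=1}^{M-k}X(\alpha^m,y).$$

We use Gnedenko's local limit theorem (Petrov, 1975, Chapter VII). It states that standardized sums of independent, identically distributed real variables with a bounded density and finite variance have densities converging uniformly to the standard normal density.

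**Lemma 4.** *Under the assumptions of Theorem 2, Σ is nonsingular. Let γ be the centered Gaussian density with covariance Σ. For every η > 0, all sufficiently large M, and all y sufficiently close to $\bar y$, the law of $\sqrt M(U(y)-\bar u(y))$ dominates the measure with density $(\gamma-\eta)_+$.*

*Proof.* Each agent i is served, so she wins a set of types of positive measure by a fixed multiplicative margin. She keeps these types for all y near $\bar y$. On this set, $\alpha_i$ has an absolutely continuous law.

We can therefore choose $q\in(0,1/N)$ and bounded variables $Z_i$ with bounded densities, none depending on y, for which X has the following mixture representation. With probability q each, X has label i and equals $Z_i\mathbf e_i$. Otherwise it is drawn from a bounded remainder law.

Condition on the labels and the remainder values, and let $\hat X$ be the conditional mean of a summand. Put $\Sigma_1=q\operatorname{diag}(\operatorname{Var}Z_i)$. Then

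$$\operatorname{Cov}X=\Sigma_1+\operatorname{Cov}\hat X .$$

In particular, Σ is nonsingular.

Take any sequence $M\to\infty$, $y\to\bar y$. With probability tending to one, every label count is $qM+O(M^{2/3})$. On this event, $M^{-1/2}\sum(X-\hat X)$ has conditionally independent coordinates. By Gnedenko's theorem, its conditional density converges uniformly to the Gaussian density $\gamma_1$ with covariance $\Sigma_1$.

The remaining term is $T_M=M^{-1/2}(\sum\hat X-M\bar u(y))$. Dominated convergence gives $\operatorname{Cov}X\to\Sigma$. By the central limit theorem for bounded triangular arrays, $T_M$ converges to a centered Gaussian vector with covariance $\Sigma-\Sigma_1$.

The part of the law arising from the stated event thus has density $\mathbb E\gamma_1(x-T_M)+o(1)$, uniformly in x. Since $\gamma_1$ is bounded and Lipschitz, this converges uniformly to γ(x). The sequence was arbitrary, so the lemma follows. ■

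**Proof of Theorem 2**

*Proof.* The sampled market is almost surely generic. We discard samples in which an agent values nothing; they contribute zero to the right side of (5).

1) Almost surely, every highest bidder at $\xi^0$ receives a positive share. To see this, suppose j is a highest bidder for type m but receives none of it. Replacing $\alpha_j^m$ by zero leaves (1) satisfied, with the same y and the same prices. These quantities are therefore determined by the other coefficients. The tie forces $\alpha_j^m$ to equal one particular positive number, which has conditional probability zero.

The optimal allocation is continuous in ξ. Indeed, y is continuous, limits of optimal allocations satisfy (1), and the optimum is unique. It follows that, almost surely, $\mathcal F$ is constant near $\xi^0$ and t is continuous there.

2) Fix F, a closed ball $D\subset\mathbb R^N$, and a continuous function $\chi(w,t)\ge0$ with compact support in $D\times(0,1)^F$. Let $\varphi_\varepsilon$ be densities whose supports shrink to $\xi^0$. Apply Lemma 2 with

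$$\psi=\varphi_\varepsilon(y+h(u))\,\chi(\sqrt M(y-\bar y),t)\qquad(u>0),$$

and take expectations. By step 1, the upper limit of the left side as ε → 0 is at most $\mathbb E[\mathbf 1\{\mathcal F=F\}\chi(w,t)]$, evaluated at $\xi^0$.

The expected right side is

$$\frac{M!}{(M-k)!\,M^k}\int d\mu^{\otimes k}(\mathbf a)\iint\prod_ep_e\;\chi\;\mathbb E\big[\mathbf 1\{u>0\}W_F(y,u)\,\varphi_\varepsilon(y+h(u))\big]\,dt\,dz. \tag{9}$$

Here $y=Y(\mathbf a,z)$ and $u=U(y)+s$, where $s=O(1/M)$ is the contribution of the k shared types.

3) For large M and $\sqrt M(y-\bar y)\in D$, the vector $u^y=h^{-1}(\xi^0-y)$ is well defined and positive. Bound the law of U(y) below using Lemma 4, and substitute $\xi=y+h(u)$. The lower limit, as ε → 0, of the inner expectation in (9) is at least

$$M^{N/2}\,(\gamma-\eta)_+\!\Big(\sqrt M\,\big(u^y-s-\bar u(y)\big)\Big)\,\frac{W_F(y,u^y)}{\prod_ih_i'(u_i^y)} . \tag{10}$$

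The last ratio equals $\prod_Cr(C)/\prod_i\beta_i$. By (2),

$$\sqrt M\,\big(u^y-s-\bar u(y)\big)=-Hw+o(1),$$

uniformly for $w=\sqrt M(y-\bar y)\in D$ and uniformly in **a** and t. Thus (10) has a nonnegative lower bound depending only on y, at the cost of an arbitrarily small multiple of $M^{N/2}$.

Apply Fatou's lemma in (9), then (6), and finally $dw=M^{N/2}dy$. The rates $c_e$ are continuous, and at $\bar y$ we have

$$\frac{\prod_ec_e\prod_Cr(C)}{\prod_i\beta_i}=K_{\xi^0}(F)\det H .$$

Consequently, for each η′ > 0 and all large M,

$$\mathbb E[\mathbf 1\{\mathcal F=F\}\chi(w,t)]\ \ge\ \iint\chi(w,t)\big(K_{\xi^0}(F)\det H\;\gamma(Hw)-\eta'\big)\,dt\,dw .$$

The threshold for M depends on D and η′, but not on χ. This is therefore an inequality between measures over the interior of D.

The densities $K_{\xi^0}(F)\det H\,\gamma(Hw)$ have total mass one over all (F,t,w). Choosing D large and then η′ small proves convergence in total variation to the stated law. ■

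### A.5 Many Agents

**Lemma 5.** *Let φ satisfy the assumptions of Theorem 3, and let A′ be a set of k coordinates. Let $f_1,\dots,f_k$ be Lipschitz, with $f_1$ bounded and $\|\nabla f_l\|_1\le b_l$ for $l\ge2$. Then*

$$\big|\mathbb E\det(\partial_jf_l)_{l\le k,\,j\in A'}\big|\le kV\,(\mathbb Ef_1^2)^{1/2}\prod_{l\ge2}b_l .$$

*Proof.* Write ∇′ for the gradient in the coordinates A′. For smooth functions, the cofactors of the first row form a divergence-free vector field, because mixed derivatives cancel. Integration by parts gives

$$\int\varphi\det(\nabla'f_1,\dots,\nabla'f_k)=-\int f_1\det(\nabla'\varphi,\nabla'f_2,\dots,\nabla'f_k).$$

Cutoffs justify this identity, since φ and its gradient are integrable and the other factors are bounded. Mollification and dominated convergence extend it to Lipschitz functions.

A determinant is bounded in absolute value by the product of the $\ell_1$ norms of its rows. Finally, the Cauchy–Schwarz inequality gives $\int|f_1||\partial_j\varphi|\le V(\mathbb Ef_1^2)^{1/2}$ for each j. ■

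**Proof of Theorem 3**

*Proof.* It suffices to treat a fixed ν, because Jensen's inequality allows us to average both bounds over ν.

Let $g_i$ be $y_i-\bar y_i$ truncated to [−1,1], and call i *bad* if $|y_i-\bar y_i|\ge1$. Then

$$\Pr(i\text{ is bad})\le\mathbb Eg_i^2,\qquad\sum_{i\in A}(\mathbb Eg_i^2)^{1/2}\le|A|\,\delta_A .$$

Almost everywhere, row i of Dg is zero if i is bad, and is row i of P − G otherwise. Hence every row of $D(\bar y+g)$ is a probability vector.

(a) Pass from $G_{A,A'}$ to $(G+Dg)_{A,A'}$ one row at a time. Each difference of determinants has one row coming from some $g_i$, and all its other rows have $\ell_1$ norm at most one. By Lemma 5, the total change in expectation is at most $k^2V\delta_A$ in absolute value.

The final matrix equals $P_{A,A'}$ unless an agent of A is bad. That event has probability at most $k\delta_A^2$, and both determinants lie in [−1,1]. This proves the bound. Its interpretation follows from (4).

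(b) We use the identity

$$(\operatorname{tr}Dg)^2=\operatorname{tr}\big((Dg)^2\big)+\sum_{i\ne j}\big(\partial_ig_i\,\partial_jg_j-\partial_jg_i\,\partial_ig_j\big).$$

The entries of Dg lie in [−1,1], and its rows have $\ell_1$ norm at most two. The first term is therefore at most 2N. By Lemma 5, the (i,j) summand has expectation at most $4V(\mathbb Eg_i^2)^{1/2}$. Thus

$$\mathbb E(\operatorname{tr}Dg)^2\le2N+4N^2V\delta .$$

Both $J-\operatorname{tr}G$ and $\operatorname{tr}Dg$ lie in [−N,N], and they differ by at most the number of bad agents. Their expected squares consequently differ by at most $2N\cdot N\delta^2$. Dividing by $N^2$ completes the proof. ■

**Proof of Proposition 3**

*Proof.* Write $h=-\log Q'$.

1) We show that there are constants $c_0,C_0>0$, depending only on Q, a, and b, such that

$$(Q'(u)-Q'(\bar u))(u-S)\le C_0(S-\bar u)^2-c_0\min\{(h(u)-h(\bar u))^2,1\} \tag{11}$$

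for all $\bar u\in[a,b]$, all $S\ge0$, and all $u\ge0$ with $Q'(u)$ finite.

First suppose $u\ge a/4$. Put $d=|Q'(u)-Q'(\bar u)|$ and $x=|u-\bar u|$. For suitable positive constants,

$$d\le C_1x,\qquad d\cdot x\ge c_1\min\{(h(u)-h(\bar u))^2,1\}.$$

On [a/4, 2b], these follow from continuity and $Q''<0$. For $u>2b$, they follow from $x\ge b$ and $Q'(b)-Q'(2b)\le d\le Q'(a)$. The left side of (11) is at most

$$-d\cdot x+d\,|S-\bar u|\ \le\ -\tfrac12\,d\cdot x+\tfrac12C_1(S-\bar u)^2,$$

which has the required form.

Now suppose $u<a/4$. If $S\ge a/2$, the left side of (11) is at most the negative constant $-(Q'(a/4)-Q'(a))a/4$. If $S<a/2$, it is at most $uQ'(u)$, which is bounded, while $(S-\bar u)^2\ge a^2/4$. Decreasing $c_0$ and increasing $C_0$ covers both cases.

2) Fix ξ, and let $\bar\beta$ and $\bar u$ denote the smooth optimum. Let (β,u) be the optimum of the sampled market, and let S be its utility vector when types go to highest bidders at $\bar y$.

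Over the same feasible set, u maximizes the inner product with β and S maximizes the inner product with $\bar\beta$. Therefore

$$0\le\sum_i(\beta_i-\bar\beta_i)(u_i-S_i)=\sum_iv_i(Q'(u_i)-Q'(\bar u_i))(u_i-S_i).$$

By (1), $y_i-\bar y_i=h(\bar u_i)-h(u_i)$. Inequality (11) now yields

$$\sum_i\min\{(y_i-\bar y_i)^2,1\}\le\frac{C_0e^{2B}}{c_0}\sum_i(S_i-\bar u_i)^2 .$$

Each $S_i$ is an average of M independent variables in [0, κN] with mean $\bar u_i\le b$. Its variance is at most $\kappa bN/M$. Taking expectations and dividing by N gives the result. ■
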